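# A Short Proof that Submodular Integrally Convex Functions Are the L♮-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Murota proved that a function $g$ on $\mathbf Z^n$ with nonempty effective domain is submodular and integrally convex exactly when $g(p_1-p_0,\ldots,p_n-p_0)$ is an L-convex function of $n+1$ variables. This note gives a short, self-contained proof, valid for values in $\mathbf R\cup\{+\infty\}$. It rests on an extremal choice of a convex combination, used once in each direction, and an induction that bisects a pair of points. It needs no theory of the Lovász extension, no gluing of convex pieces, and no separate study of the effective domain. Their six equivalent characterizations of this class of functions follow as well.

**Keywords:** L-convexity, integral convexity, submodularity, discrete midpoint convexity.

**AMS Classifications:** 90C10; 90C25, 90C27.

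## 1 Introduction

The link between submodularity and convexity, developed for set functions by Lovász [6] among others, has been carried to the integer lattice in two ways. Favati and Tardella [1] combined submodularity with convexity of a locally defined extension. Murota [9] combined it with linearity along the all-ones vector $\mathbf 1$.

Throughout, a function $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is assumed to have a nonempty effective domain $\operatorname{dom}g=\{p\mid g(p)<+\infty\}$. The operations $\vee$ (maximum), $\wedge$ (minimum), $\lceil\cdot\rceil$ and $\lfloor\cdot\rfloor$ act on vectors componentwise. A *box* is a finite set of the form $\{p\in\mathbf Z^n\mid u\le p\le v\}$.

A *representation* of $b\in\mathbf R^n$ in a box $B$ is a family of weights $\lambda_p\ge0$, indexed by $p\in B\cap\operatorname{dom}g$, such that

$$\sum_p\lambda_p=1,\qquad \sum_p\lambda_p\,p=b.$$

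Its *cost* is $\sum_p\lambda_pg(p)$, and its *support* is $\{p\mid\lambda_p>0\}$. Let $\overline g(b)$ be the least cost of a representation of $b$ in the box

$$\mathrm N(b)=\{p\in\mathbf Z^n\mid\lfloor b\rfloor\le p\le\lceil b\rceil\}=\{p\in\mathbf Z^n\mid\|p-b\|_\infty<1\},$$

or $+\infty$ if there is none. Thus $\overline g=g$ on $\mathbf Z^n$. Following Favati–Tardella [1], we call $g$ *integrally convex* if $\overline g$ is convex on $\mathbf R^n$. We call $g$ *submodular* if

$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad p,q\in\mathbf Z^n. \tag{1.1}$$

A function $h$ on an integer lattice is *L-convex* if it is submodular and $h(p+\mathbf 1)=h(p)$ for all $p$. Murota's definition allows $h(p+\mathbf 1)=h(p)+\rho$ for a constant $\rho$. As in Fujishige–Murota [2], we take $\rho=0$, except in §3.1. The functions $p\mapsto h(0,p)$ with $h$ L-convex are called *L♮-convex*.

Fujishige–Murota [2] showed that the L♮-convex functions are precisely the submodular integrally convex ones. For integral convexity they invoke a theorem of Murota, proved by fitting together the Lovász extensions on the unit hypercubes. For the converse they first derive discrete midpoint convexity, again through the Lovász extension. They then establish closure properties of the domain by a nested iteration, derive two families of local inequalities, transfer all of these to $n+1$ variables, and pass from local to global submodularity. The textbook treatment in Murota [10, Chapter 7] also goes through the domain and the local inequalities. Later papers, such as [8, Theorem 2.8] and [12, Theorem 3.4], quote the result from these sources.

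Several related arguments have appeared since. Kawasaki [5] gave another proof that the piecewise-linear extension of an L-convex function is convex, together with a converse. Hirai [3] and Iwamasa [4] obtained midpoint characterizations on products of trees and on Euclidean Coxeter complexes, respectively. Moriguchi–Murota–Tamura–Tardella [8, Appendix A] and Murota–Tamura [11] deduced integral convexity from a weak midpoint inequality.

This note proves the theorem of [2] from the definitions. The main saving is in the converse. We carry midpoint convexity itself to $n+1$ variables and then obtain submodularity by splitting a pair of points at their rounded midpoint. The only value to be cancelled is the value at that midpoint, which is automatically finite. The analysis of the domain and the two families of local inequalities therefore drop out. In the other direction, integral convexity follows from minimizing a sum of squares.

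The theorems are stated in §2, with the origin of each ingredient. Two by-products are recorded in §3, and §4 contains the proofs.

## 2 Results

For $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ define $\tilde g:\mathbf Z^{n+1}\to\mathbf R\cup\{+\infty\}$ by

$$\tilde g=g\circ\pi,\qquad \pi(p_0,p)=p-p_0\mathbf 1 .$$

**Theorem 2.1 (Fujishige–Murota [2, Theorem 2.1])** *Let $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain. Then $g$ is submodular and integrally convex if and only if there is an L-convex function $h$ on $\mathbf Z^{n+1}$ with $h(0,p)=g(p)$ for all $p$. The only possible $h$ is $\tilde g$.* □

Since $g$ and $\tilde g$ take the same values, this includes the integer-valued statement in [2].

The same proof, with a few more lines, gives the companion theorem. Here $\chi_X$ is the characteristic vector of a set $X$, and the names of the conditions are those of [2].

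**Theorem 2.2 (Fujishige–Murota [2, Theorem 2.2])** *Let $g$ be as in Theorem 2.1. The conditions below are equivalent, where $p,q$ range over $\mathbf Z^n$, $X,Y$ over the subsets of $\{1,\ldots,n\}$, and $\alpha$ over the nonnegative integers.*

(a) *Submodularity* (SBM) *and integral convexity* (IC).

(b) *Discrete midpoint convexity* (MPC):
$$g(p)+g(q)\ge g\left(\left\lceil\frac{p+q}2\right\rceil\right)+g\left(\left\lfloor\frac{p+q}2\right\rfloor\right). \tag{2.1}$$

(c) *Inequality* (2.1) *for $\|p-q\|_\infty\le2$, and the domain condition* (DOM):
$$p,q\in\operatorname{dom}g\ \Longrightarrow\ (p-\alpha\mathbf 1)\vee q,\ \ p\wedge(q+\alpha\mathbf 1)\in\operatorname{dom}g. \tag{2.2}$$

(d) DOM *and the two local inequalities*
$$g(p+\chi_X)+g(p+\chi_Y)\ge g(p+\chi_{X\cup Y})+g(p+\chi_{X\cap Y}), \tag{2.3}$$
$$g(p+\chi_X+\mathbf 1)+g(p+\chi_Y)\ge g(p+\chi_{X\cup Y})+g(p+\chi_{X\cap Y}+\mathbf 1). \tag{2.4}$$

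(e) *Projected submodularity:*
$$g(p)+g(q)\ge g((p-\alpha\mathbf 1)\vee q)+g(p\wedge(q+\alpha\mathbf 1)). \tag{2.5}$$

(f) SBM *and unit projected submodularity* (UPR-SBM), *which is* (2.5) *with $\alpha=1$.* □

**Remark 2.1** The four inequalities combined in Lemma 4.5 below are those of [2, Lemma 4.2]. There the auxiliary point is $((p\wedge q)+\mathbf 1)\wedge(p\vee q)$. To know that it lies in the domain, one first shows that the domain is closed under $\vee$, $\wedge$ and addition of $\mathbf 1$. The change made here is to use $\lfloor(p+q)/2\rfloor$ instead. With this choice, our Lemmas 4.4 and 4.5 replace Lemmas 4.2, 4.4, 4.5, 4.8, 4.9 and 4.10 of [2] in the proof of Theorem 2.1. Repeated bisection is used for another purpose, a parallelogram property, by Tamura–Tsurumi [12, §4]. □

**Remark 2.2** Lemma 4.1 is the classical uncrossing principle. The implication in Lemma 4.3 goes back to Favati–Tardella [1] (see [2, Lemma 4.7]), and the potential used to prove it is the standard one for set functions; see Lovász [7, Lemma 3.2]. The argument closest to Lemma 4.2 is that of Murota–Tamura [11, Theorem 2.1] for sets. It moves a convex combination into $\mathrm N(b)$ by repeated modifications, one coordinate at a time. Here one extremal choice does this directly for functions. Lemma 4.4 is an elementary form of the known relation between rounded midpoints and the Coxeter complex of type A; compare Iwamasa [4, §8.1]. □

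## 3 Implications

### 3.1 Integral convexity of L-convex functions

The following theorem of Murota is an input to the proof in [2], where it is Theorem 1.3. Here it is a by-product.

**Corollary 3.1** *Let $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ be submodular with nonempty effective domain, and suppose that $g(p+\mathbf 1)=g(p)+\rho$ for some $\rho\in\mathbf R$ and all $p$. Then $g$ is integrally convex.*

(Proof) Apply (1.1) to $p$ and $q+\mathbf 1$, and subtract $\rho$ from both sides. This gives UPR-SBM, so Lemma 4.2 applies. □

### 3.2 Local submodularity

For an integrally convex function, submodularity needs to be checked only within unit hypercubes.

**Corollary 3.2** *Let $g:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ be integrally convex with nonempty effective domain. If* (1.1) *holds whenever $\|p-q\|_\infty\le1$, then $g$ is L♮-convex.*

(Proof) The proof of Lemma 4.3 uses (1.1) only inside $\mathrm N(b)$, so $g$ satisfies MPC. By Lemmas 4.4 and 4.5, $\tilde g$ is submodular. □

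## 4 Proofs

**Proof of Theorem 2.1:** Invariance along $\mathbf 1$ forces $h(p_0,p)=h(0,p-p_0\mathbf 1)=\tilde g(p_0,p)$. The function $\tilde g$ does have this invariance, and $\tilde g(0,p)=g(p)$. So we must show that $\tilde g$ is submodular exactly when $g$ satisfies SBM and IC.

For $\tilde p=(0,p)$ and $\tilde q=(\alpha,q+\alpha\mathbf 1)$ with $\alpha\ge0$, we have $\pi\tilde p=p$, $\pi\tilde q=q$, and

$$\pi(\tilde p\vee\tilde q)=(p-\alpha\mathbf 1)\vee q,\qquad \pi(\tilde p\wedge\tilde q)=p\wedge(q+\alpha\mathbf 1). \tag{4.1}$$

Taking $\alpha=0$ and $\alpha=1$ gives the first arrow of the following cycle. The other arrows are the lemmas proved below.

$$\begin{array}{ccccc}
\tilde g:\ \text{SBM}&\overset{(4.1)}{\Longrightarrow}&g:\ \text{SBM, UPR-SBM}&\overset{\text{Lemma 4.2}}{\Longrightarrow}&g:\ \text{SBM, IC}\\[4pt]
\Uparrow\ {\scriptstyle\text{Lemma 4.5}}&&&&\Downarrow\ {\scriptstyle\text{Lemma 4.3}}\\[4pt]
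\tilde g:\ \text{MPC}&&\overset{\text{Lemma 4.4}}{\Longleftarrow}&&g:\ \text{MPC}
\end{array}$$

□

Call a pair $(p',q')$ of integer vectors an *exchange* for $(p,q)$ if both lie between $p\wedge q$ and $p\vee q$, and

$$p'+q'=p+q,\qquad g(p')+g(q')\le g(p)+g(q).$$

The exchange *lowers* a function $\varphi$ if $\varphi(p')+\varphi(q')<\varphi(p)+\varphi(q)$.

**Lemma 4.1** *Suppose that $b$ has a representation in a box $B$, and let $\varphi:B\to\mathbf R$. Then $b$ has a least-cost representation in $B$ such that no pair in its support has an exchange lowering $\varphi$.*

(Proof) The representations form a nonempty compact set. Among those of least cost, choose one minimizing $\sum_p\lambda_p\varphi(p)$. If $(p',q')$ is an exchange for a pair $(p,q)$ in the support, then $p',q'\in B\cap\operatorname{dom}g$. Moving a small weight $\varepsilon>0$ from $p$ to $p'$ and from $q$ to $q'$ gives a representation of $b$ of no greater cost. By the choice of $\lambda$, the exchange does not lower $\varphi$. □

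**Lemma 4.2** UPR-SBM $\Longrightarrow$ IC.

(Proof) Let $b=tx+(1-t)y$, where $0\le t\le1$ and $\overline g(x)$, $\overline g(y)$ are finite. Take a box $B\supseteq\mathrm N(x)\cup\mathrm N(y)$. Mixing the representations that define $\overline g(x)$ and $\overline g(y)$ gives a representation of $b$ in $B$ of cost $t\overline g(x)+(1-t)\overline g(y)$. Let $\lambda$ be given by Lemma 4.1 for $\varphi(p)=\sum_ip_i^2$. Its cost is no greater, so it suffices to show that its support lies in $\mathrm N(b)$.

For $p,q$ in the support, put $p'=(p-\mathbf 1)\vee q$ and $q'=p\wedge(q+\mathbf 1)$. Then

$$(p_i',q_i')=\begin{cases}(p_i-1,\ q_i+1)&\text{if }p_i\ge q_i+2,\\ (q_i,\ p_i)&\text{otherwise.}\end{cases}$$

By UPR-SBM this is an exchange. It would lower $\varphi$ if the first case occurred for some $i$. Hence $\|p-q\|_\infty\le1$ for all $p,q$ in the support, and each such $p$ satisfies

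$$\|p-b\|_\infty\le\sum_q\lambda_q\|p-q\|_\infty\le1-\lambda_p<1.\qquad\square$$

**Lemma 4.3** SBM *and* IC $\Longrightarrow$ MPC.

(Proof) Let $p,q\in\operatorname{dom}g$ and $b=(p+q)/2$. By IC,

$$2\overline g(b)\le g(p)+g(q)<+\infty.$$

If $b$ is integral, this is (2.1). Otherwise let $\lambda$ be given by Lemma 4.1 for $B=\mathrm N(b)$ and $\varphi(u)=-(\sum_iu_i)^2$. By SBM, $(u\vee v,u\wedge v)$ is an exchange for $(u,v)$. If $u$ and $v$ are incomparable it lowers $\varphi$, because the two coordinate sums keep their total and move strictly apart. So the support of $\lambda$ is a chain.

For each $i$ with $b_i\notin\mathbf Z$, the members $u$ of the chain with $u_i=\lceil b_i\rceil$ form an upper segment of weight $1/2$. All weights on the chain are positive, so this segment is the same for every such $i$. Thus $\lambda$ has weight $1/2$ at each of $\lceil b\rceil$ and $\lfloor b\rfloor$, and $2\overline g(b)=g(\lceil b\rceil)+g(\lfloor b\rfloor)$. □

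**Lemma 4.4** *If $g$ satisfies* MPC, *so does $\tilde g$.*

(Proof) The upper and lower rounded midpoints of $p,q$ are the unique integer vectors $u,v$ such that $u+v=p+q$ and $u-v$ is a 0–1 vector. The map $\pi$ is linear, and it sends a 0–1 vector to a 0–1 vector or the negative of one. It therefore sends the two rounded midpoints of $\tilde p,\tilde q$ to those of $\pi\tilde p,\pi\tilde q$, in some order. So (2.1) for $\tilde g$ at $(\tilde p,\tilde q)$ is (2.1) for $g$ at $(\pi\tilde p,\pi\tilde q)$. □

**Lemma 4.5** *A function $f:\mathbf Z^m\to\mathbf R\cup\{+\infty\}$ satisfying* MPC *is submodular. More generally, $f$ is submodular if*

(i) *it satisfies* (1.1) *whenever $\|p-q\|_\infty\le1$, and*

(ii) *$\lfloor(p+q)/2\rfloor\in\operatorname{dom}f$ for all $p,q\in\operatorname{dom}f$.*

(Proof) MPC clearly gives (ii). It also gives (i), since the rounded midpoints are $p\vee q$ and $p\wedge q$ when $\|p-q\|_\infty\le1$.

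Assume (i) and (ii), and use induction on $d=\|p-q\|_\infty$. We may suppose that $d\ge2$ and $p,q\in\operatorname{dom}f$. Put $r=\lfloor(p+q)/2\rfloor$, so that $p\wedge q\le r\le p\vee q$. In each of the pairs

$$(p,r),\qquad(q,r),\qquad(p\vee r,\ q\vee r),\qquad(p\wedge r,\ q\wedge r),$$

the two $i$th components are $r_i$ and one of $p_i,q_i$. Each pair is thus at distance at most $\lceil d/2\rceil<d$. Applying the induction hypothesis to the first two pairs and then to the last two, we get

$$\begin{aligned}
f(p)+f(q)+2f(r)&\ge\big[f(p\vee r)+f(q\vee r)\big]+\big[f(p\wedge r)+f(q\wedge r)\big]\\
&\ge\big[f(p\vee q)+f(r)\big]+\big[f(r)+f(p\wedge q)\big].
\end{aligned}$$

By (ii), $f(r)$ is finite and can be cancelled. □

This completes the proof of Theorem 2.1.

**Proof of Theorem 2.2:** After a possible interchange and a common translation along $\mathbf 1$, every pair in $\mathbf Z^{n+1}$ has the form used in (4.1). Hence (e) is equivalent to submodularity of $\tilde g$. By the cycle above, so are (a), (b) and (f). Conditions (b) and (e) together give (c).

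For (c) $\Rightarrow$ (d), observe that (2.3) and (2.4) are (2.1) for the pairs $(p+\chi_X,\ p+\chi_Y)$ and $(p+\chi_X+\mathbf 1,\ p+\chi_Y)$. Both pairs are at distance at most 2.

Finally assume (d). We check the hypotheses of Lemma 4.5 for $f=\tilde g$. Up to interchange and translation along $\mathbf 1$, a pair in $\mathbf Z^{n+1}$ at distance at most 1 is

$$\big((0,p+\chi_X),\ (0,p+\chi_Y)\big)\quad\text{or}\quad\big((0,p+\chi_X+\mathbf 1),\ (1,p+\chi_Y+\mathbf 1)\big).$$

The submodular inequalities of $\tilde g$ for these pairs are (2.3) and (2.4), which proves (i). Next let $\delta$ be $0$ on $\operatorname{dom}g$ and $+\infty$ elsewhere. DOM says that $\delta$ satisfies (e), so $\delta$ satisfies (b) by the first paragraph. By Lemma 4.4, $\tilde\delta$ satisfies MPC, and this proves (ii) because $\operatorname{dom}\tilde\delta=\operatorname{dom}\tilde g$. Therefore $\tilde g$ is submodular, which is (e). □
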